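\documentclass[11pt]{amsart}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{eg}[prop]{Example}

\begin{document}

\title{Dodgson winners of replicated elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dodgson's rule elects the candidates who need the fewest swaps to become strict Condorcet winners. It is not homogeneous: an election $E$ and its $k$-fold replication $kE$ may have different winners. We ask what the whole sequence of winner sets of $E, 2E, 3E, \dots$ can be. When the number of candidates is unrestricted, the sequences that occur are exactly the eventually periodic ones. The same holds if swaps are aggregated over voters by any $\ell^p$ norm with $p<\infty$.

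For Dodgson's rule with $m$ candidates, we show that the longest period is $m^{(1/4+o(1))m^2}$ and the longest preperiod is $m^{(1+o(1))m}$. Polynomially many voters suffice to reach both rates. The rule becomes homogeneous if every $m$-candidate election is first replicated a suitable fixed number of times, and the least such number is $\exp(m^{(1/2+o(1))m})$. Deciding whether the Dodgson winners of a given election are unchanged by every replication is $\Pi_2^{\mathrm P}$-complete.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

Almost every voting rule in use depends only on the proportions of voters who hold the various preference orders. A rule defined by \emph{distance rationalization}, which takes the outcome of the nearest consensus election, can lack this property even when its consensus and its distance both respect replication of the electorate. The standard example is Dodgson's rule, whose nonhomogeneity was shown by Fishburn \cite{Fish1977}; see also Brandt \cite{Bran2009}.

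Later work has mostly concerned ways to avoid the defect. Fishburn replaced the scores by their normalized limits under replication. Rothe, Spakowski and Vogel \cite{RSV2003} computed these limits by linear programming, and McCabe-Dansted \cite{McCa2010} bounded their difference from the true scores in terms of the number of candidates. Caragiannis, Kaklamanis, Karanikolas and Procaccia \cite{CKKP2014} studied homogeneous approximations. Elkind, Faliszewski and Slinko \cite{EFS2011, EFS2015} and Hadjibeyli and Wilson \cite{HaWi2016} gave conditions on the consensus and distance that guarantee homogeneity.

Hadjibeyli and Wilson also explain where the defect comes from. Symmetries that form a group pass from the consensus and distance to the rule, which is then constant on orbits. Replication is only the action of a monoid, and the argument breaks down. This suggests a question that we have not found in the literature: if the rule need not be constant on the orbit $E, 2E, 3E, \dots$, what \emph{can} it do there? Since the normalized scores converge, one might expect the winners to change a few times and then settle. We show that they need not settle, and we determine all the possibilities.

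\subsection{Our contribution} \label{ss:contrib}

Section~\ref{s:defs} fixes notation. Condorcet winners are strict throughout, as in \cite{HaWi2016}. In Section~\ref{s:upper} we show that the sequence of winner sets is eventually periodic whenever the Condorcet consensus is combined with a finite $\ell^p$-votewise distance, $p<\infty$. For Dodgson's rule the qualitative statement follows from known results on parametric integer programs, which go back to Gomory \cite{Gomo1965}; see \cite{Shen2015, Hoa2020}. We need explicit bounds that do not depend on the number of voters, so we give a direct proof.

In Section~\ref{s:systems} we encode systems of linear equations in elections. Section~\ref{s:univ} uses this to prove our main result, Proposition~\ref{prop:univ}: every eventually periodic sequence of nonempty finite sets of candidates occurs, from its first term onward, provided that we may add candidates who never win. This holds for Dodgson's rule and for each of its $\ell^p$ versions with $p<\infty$.

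In Section~\ref{s:sharp} we show that the bounds of Section~\ref{s:upper} for Dodgson's rule are sharp, including the leading constants in the exponents. With $m$ candidates, the longest period is $m^{(1/4+o(1))m^2}$ and the longest preperiod is $m^{(1+o(1))m}$. The least number of replications that makes the rule homogeneous is $\exp(m^{(1/2+o(1))m})$. The lower bounds use a theorem of Alon and V\~u \cite{AlVu1997} on ill-conditioned matrices. Section~\ref{s:complex} shows that homogeneity of Dodgson's rule at a given election is $\Pi_2^{\mathrm P}$-complete. For comparison, the winner problem is complete for parallel access to NP \cite{HHR1997}.

\section{Basic definitions} \label{s:defs}

We follow the notation of \cite{HaWi2016}. We write $\nats=\{0,1,2,\dots\}$, and $k$ always denotes a positive integer. The all-ones vector is $\one$, and $\one_S$ is the indicator vector of a set $S$.

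\begin{defn}
An \hl{election} $E=(C,V,\pi)$ consists of a set $C$ of $m\geq 2$ candidates, a set $V$ of $n\geq 1$ voters, and a map $\pi$ from $V$ to the set $L(C)$ of rankings of $C$. The election $kE$ has $k$ copies of each voter. The \hl{margin} of $a$ over $b$ is the number of voters ranking $a$ above $b$ minus the number ranking $b$ above $a$. If it is positive, $a$ \hl{beats} $b$. The \hl{Condorcet consensus} $\cond$ assigns the outcome $a$ to the set $\cond_a$ of elections in which $a$ beats every other candidate.
\end{defn}

\begin{defn}
Let $d$ be a finite-valued distance on $L(C)$ and let $1\leq p\leq\infty$. If $E=(C,V,\pi)$ and $E'=(C,V,\pi')$, the \hl{votewise distance} $d^p(E,E')$ is the $\ell^p$ norm of the vector $(d(\pi(v),\pi'(v)))_{v\in V}$. Elections with different voter or candidate sets are at infinite distance. The rule $\R(\cond,d^p)$ elects all $a$ that minimize $d^p(E,\cond_a)$.

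The \hl{inversion metric} $d_K$ counts the pairs on which two rankings disagree, or equivalently the adjacent swaps needed to turn one into the other. We put $R_p=\R(\cond,d_K^p)$, so that $R_1$ is \hl{Dodgson's rule}.
\end{defn}

When $E$, $d$ and $p<\infty$ are understood, we write
$$
f_a(k)=\bigl(d^p(kE,\cond_a)\bigr)^p .
$$
The winners of $kE$ are the candidates who minimize $f_a(k)$.

\begin{remark} \label{r:raise}
It is well known that for $d_K$ we need only consider \hl{raising} $a$ in each vote, leaving the other candidates in their order. To see this, suppose that $\sigma$ is changed to $\sigma'$. Let $b$ be the highest candidate in $\sigma$ whom $a$ overtakes, and let $b$ be $j$ places above $a$. The rankings disagree on $\{a,b\}$, and on $\{a,c\}$ or $\{b,c\}$ for each $c$ between them in $\sigma$. Hence $d_K(\sigma,\sigma')\geq j$, and raising $a$ by $j$ places is at least as good.
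\end{remark}

\begin{defn}
The \hl{winner sequence} of $E$ under a rule $R$ is $(R(kE))_{k\geq 1}$. A sequence $(W_k)$ is \hl{eventually periodic} if $(W_k)_{k>\tau}$ is periodic for some $\tau\in\nats$. The least such $\tau$ is its \hl{preperiod}, and the least period of that tail is its \hl{period}.
\end{defn}

\section{Eventual periodicity} \label{s:upper}

Fix $E$, a candidate $a$, a distance $d$ on $L(C)$ with largest value $\Delta<\infty$, and $p<\infty$. We use a form of the integer program of Bartholdi, Tovey and Trick \cite{BTT1989}.

Let $g(\sigma)\in\{0,1\}^{m-1}$ indicate the candidates below $a$ in $\sigma$. The variable $x_{v\sigma}$ counts the copies of voter $v$ who are given the ranking $\sigma$. In general $\sigma$ ranges over $L(C)$, but for $d=d_K$ we allow only the rankings obtained from $\pi(v)$ by raising $a$ by zero or more places. Consider the constraints
\begin{equation} \label{eq:ip}
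\sum_\sigma x_{v\sigma}=k \quad (v\in V), \qquad
\Gamma(x,s):=\sum_{v,\sigma}x_{v\sigma}\,g(\sigma)-s=\beta\one, \qquad x,s\geq 0,
\end{equation}
with cost $\sum_{v,\sigma} d(\pi(v),\sigma)^p\,x_{v\sigma}$. Then $f_a(k)$ is the least cost of an integer solution with $\beta=\lfloor kn/2\rfloor+1$.

Let $\lambda_a$ be the least cost of a real solution with $k=1$ and $\beta=n/2$. Fix such an optimal solution $\xi^*=(x^*,s^*)$, with $x^*$ a vertex of the polytope of feasible $x$. If $d=d_K$, let $r_a$ be the number of candidates who beat $a$; otherwise let $r_a=m-1$. The polytope is cut out of a product of simplices by $r_a$ inequalities, since for $d_K$ the remaining inequalities hold automatically.

\begin{lem} \label{lem:vertex}
At most $2r_a$ coordinates of $x^*$ are not integers, and $q_a\xi^*$ is integral for some even positive integer $q_a\leq 2m^{r_a/2}$.
\end{lem}

\begin{proof}
For each $v$, use the equation $\sum_\sigma x_{v\sigma}=1$ to eliminate one variable that is positive at $x^*$. Suppose that $l$ positive variables remain. Since $x^*$ is a vertex, their values form the unique solution of $l$ of the $r_a$ inequalities, taken as equations. Thus $l\leq r_a$, and at most $2l$ coordinates of $x^*$ are not integers. After the elimination, these equations have coefficients in $\{0,\pm1\}$ and right sides in $\frac12\ints$. Let $q_a$ be twice the absolute value of their determinant, or $2$ if $l=0$. Cramer's rule and Hadamard's inequality give the result.
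\end{proof}

The next lemma is a standard estimate from the theory of Hilbert bases.

\begin{lem} \label{lem:zerosum}
Let $Y\geq 1$. Suppose that a list of $N$ vectors in $\{0,\pm1\}^r$ has sum $y$ with $\|y\|_\infty\leq Y$, and that no nonempty sublist has sum $0$. Then $N\leq (3^r+1)(r+1)Yr^{r/2}$.
\end{lem}

\begin{proof}
Let the columns of $G$ be the distinct vectors in the list, and let $\nu$ record their multiplicities. Then $(\nu,1)$ lies in the cone $\{(u,\eta)\geq 0: Gu=\eta y\}$, whose dimension is at most $3^r+1$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $r+1$ nonzero entries, each at most $Yr^{r/2}$. By Carath\'eodory's theorem, $(\nu,1)$ is a nonnegative combination of at most $3^r+1$ such generators.

It suffices to show that every coefficient is at most $1$. For a generator with $\eta\geq1$ this follows from the last coordinate. A generator $(u,0)$ with larger coefficient would satisfy $u\leq\nu$, and so would give a sublist with sum $0$.
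\end{proof}

We now apply the exchange argument of Cook, Gerards, Schrijver and Tardos \cite{CGST1986}. We group the changes of vote by their effect on pairwise contests, so that the number of variables does not enter the bound. Put $K=10m^2 3^m m^m$.

\begin{prop} \label{prop:scores}
The following hold.
\begin{enumerate}[(i)]
\item $0\leq f_a(k)-k\lambda_a\leq 3m\Delta^p$ for all $k$.
\item $f_a(k+q_a)=f_a(k)+q_a\lambda_a$ for all $k\geq K$.
\end{enumerate}
\end{prop}

\begin{proof}
If $x$ belongs to an integer solution for $k$, then $x/k$ is feasible for the real program. This gives the lower bound in (i). For the upper bound, round $kx^*$ down. At most $2(m-1)$ voters are left without a ranking, and we give them rankings with $a$ first. Now nobody beats $a$. As long as $a$ ties with some $b$, put $a$ first in one vote that has $b$ above $a$. In all we have treated at most $3m$ voters, at a cost of at most $\Delta^p$ each.

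For (ii), write $q=q_a$. Since $q$ is even, adding $q\xi^*$ to an integer solution for $k$ gives one for $k+q$. Hence $f_a(k+q)\leq f_a(k)+q\lambda_a$. We claim that for every $k$ some optimal integer solution $\xi$ satisfies
\begin{equation} \label{eq:prox}
\|\xi-k\xi^*\|_\infty\leq J:=5m^2 3^m m^{m/2}.
\end{equation}
Suppose this is true, let $k\geq K\geq qJ$, and apply the claim to $k+q$. Every positive coordinate of $\xi^*$ is at least $1/q$, so $\xi\geq q\xi^*$. Thus $\xi-q\xi^*$ is an integer solution for $k$, which gives the reverse inequality.

To prove the claim, choose an optimal $\xi$ for which $z=\xi-k\xi^*$ has least $\ell^1$ norm. Call a vector a \emph{move} if it is a difference of unit vectors $e_{v\sigma}-e_{v\sigma'}$, or plus or minus a unit vector in an $s$-coordinate. Subtract moves from $z$ for as long as this can be done so that the absolute value of each affected coordinate falls by $1$. We obtain $z=z_1+\dots+z_N+z'$, where the $z_i$ are moves.

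For each $v$ the numbers $z'_{v\sigma}$ have sum $0$, and either all the positive ones are less than $1$ or all the negative ones exceed $-1$. Hence $\sum_\sigma|z'_{v\sigma}|$ is at most twice the number of nonintegral $x^*_{v\sigma}$. The $s$-coordinates of $z'$ are less than $1$ in absolute value, so $\|z'\|_1\leq 5(m-1)$. Since $\Gamma(z)$ is $\one$ or $\frac12\one$, the vectors $\Gamma(z_i)\in\{0,\pm1\}^{m-1}$ have a sum of $\ell^\infty$ norm at most $5m$.

Suppose that $\Gamma(u)=0$, where $u$ is the sum of a nonempty sublist of the $z_i$. Both $k\xi^*+u$ and $\xi-u$ lie coordinatewise between $k\xi^*$ and $\xi$, so they are nonnegative. Optimality of $\xi^*$ shows that $u$ has nonnegative cost. Then $\xi-u$ is an optimal integer solution closer to $k\xi^*$, a contradiction. Lemma~\ref{lem:zerosum} therefore gives $N\leq 5m^2(3^{m-1}+1)m^{m/2}$, and \eqref{eq:prox} follows from $\|z\|_\infty\leq N+5m$.
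\end{proof}

\begin{cor} \label{cor:upper}
Let $d$ be finite-valued and $p<\infty$. Every winner sequence of $\R(\cond,d^p)$ is eventually periodic, with period dividing the least common multiple of the $q_a$. For Dodgson's rule, the preperiod is at most $K$ and the period is at most $2m^{m(m-1)/4}$.
\end{cor}

\begin{proof}
By (i), for large $k$ only the candidates who minimize $\lambda_a$ can win. By (ii), the differences between their values $f_a(k)$ are periodic for $k\geq K$. This proves the first statement.

For Dodgson's rule, $q_a\lambda_a$ is an integer and $\Delta\leq m^2$. If $\lambda_b>\lambda_a$ and $k\geq K$, then $k(\lambda_b-\lambda_a)\geq K/(4m^m)>3m^3$, so $b$ does not win $kE$. This bounds the preperiod. Finally, the period divides $2\prod_a(q_a/2)$, and $\sum_a r_a\leq\binom m2$.
\end{proof}

\begin{remark}
Hadjibeyli and Wilson \cite[Section 7]{HaWi2016} question whether Fishburn's limit exists. Part (i) shows that $f_a(k)/k\to\lambda_a$ for all the distances considered here, as was known for Dodgson's rule \cite{RSV2003, McCa2010}. Any lasting oscillation of the winners must therefore take place among candidates whose limiting scores tie.
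\end{remark}

\section{From equations to elections} \label{s:systems}

We shall give each potential winner a system of equations depending on $k$, and arrange that the candidate's score detects whether the system is solvable. The use of exact covers and dummy candidates comes from \cite{BTT1989}, and the idea of placing several instances in one election from \cite{HHR1997}. Here the encoding must be exact for all $k$ at once. For Section~\ref{s:sharp} it must also work when almost all candidates are potential winners.

\subsection{Systems}

\begin{defn}
A \hl{system} consists of a finite set $I$ of \hl{rows}, a vector $\delta\in\nats^I$ of \hl{demands}, and a finite list of nonempty subsets $S\subseteq I$, called \hl{columns}. Each column has a \hl{cost} $\kappa_S\in\{0,1,2,3\}$, which is $0$ unless we say otherwise. A \hl{solution for $k$} is a choice of $x_S\in\nats$ such that
$$
\sum_S x_S\one_S=k\delta+\one .
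$$
Its cost is $\sum_S\kappa_Sx_S$. The \hl{value} of the system at $k$ is the least cost of a solution, or $\infty$ if there is none. The \hl{spectrum} is the set of $k$ for which there is a solution.
\end{defn}

\begin{eg}
Take three rows of demand $1$, and the three pairs of rows as columns. Each $x_S$ must equal $(k+1)/2$, so the spectrum is the set of odd numbers. The \hl{trivial system} has one row of demand $1$ and one column. Its spectrum contains every $k$.
\end{eg}

\begin{lem} \label{lem:normal}
Consider $\rho$ equations $\sum_j\alpha_{ij}x_j=\beta_ik+\gamma_i$ in unknowns $x_j\in\nats$, where $\alpha_{ij}\in\{0,\pm1\}$, $\beta_i\in\nats$ and $\gamma_i\in\{0,1\}$. Suppose that every unknown occurs and has a cost in $\{0,1,2,3\}$. Suppose also that $\nu$ unknowns occur with coefficient $-1$, and that these are at most $Uk$ in every solution, where $U\in\nats$ is fixed.

Then there is a system with $\rho+\nu+1$ rows whose solutions for each $k$ correspond to those of the equations, with the same costs. The row arising from equation $i$ has demand between $\beta_i$ and $\beta_i+\nu U$, and the other demands are at most $U$.
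\end{lem}

\begin{proof}
Introduce an unknown $e$ and the equation $e=1$. For each of the $\nu$ unknowns $x_j$, introduce $\bar x_j$ and the equation $x_j+\bar x_j+e=Uk+1$. In the original equations, replace $-x_j$ by $\bar x_j-Uk$ and move the multiples of $k$ to the right. If $\gamma_i=0$, add $e$ on the left and $1$ on the right. All coefficients are now $0$ or $1$, and all constant terms are $1$. The new unknowns have cost $0$.
\end{proof}

The next lemma lets us give several systems the same shape.

\begin{lem} \label{lem:pad}
Let a system have $\rho$ rows and total demand $T$, and let $t\geq 1$ be an integer. Let $\rho'\geq\rho+t+1$ and $T'\geq 2(t+1)^2(T+2\rho')$ be multiples of $t$. Without changing its value at any $k$, we can extend the system to one with $\rho'$ rows, total demand $T'$, and all column sizes divisible by $t$. The old demands are unchanged, the new demands are positive, and at most $\rho'$ columns are added. If $t\geq\rho$, all columns have size exactly $t$.
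\end{lem}

\begin{proof}
Put $U=T+2\rho'$. Add disjoint copies of the trivial system until there are $\rho'-t-1$ rows. This preserves values, and every solution satisfies $\sum_Sx_S\leq kU$. Next add a set $I_0$ of $t+1$ rows, with demands in $\{H,H+1\}$ chosen to make the total $T'$. The bound on $T'$ allows us to take $H\geq(t+1)U+t$. Enlarge each column by the fewest elements of $I_0$ that make its size divisible by $t$. Finally, add the columns $I_0\setminus\{i\}$ for $i\in I_0$.

A solution of the new system restricts to a solution of the old one with the same cost. Conversely, an old solution leaves a residual demand $y_i$ in each row $i\in I_0$, where
$$
k(H-U)+1\leq y_i\leq k(H+1)+1 .
$$
The sum $y=\sum_i y_i$ is divisible by $t$, because $kT'+\rho'$ and all column sizes are. Since $(t+1)(H-U)\geq t(H+1)$, we have $y/t\geq y_i$ for each $i$. Using the column $I_0\setminus\{i\}$ exactly $y/t-y_i$ times meets all the residual demands at no cost.
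\end{proof}

\subsection{Adjusting the margins}

McGarvey's method \cite{McGa1953} adjusts pairwise margins by adding a ranking together with a near-reversal of it. In our setting one of the two would offer many cheap swaps, and blocking them would take too many dummy candidates. We use the following substitute for reversal. A list of elements of a linearly ordered set, read from top to bottom, has \hl{at most $c$ runs} if it is a concatenation of at most $c$ increasing lists.

\begin{lem} \label{lem:packet}
Let $M$ be a linearly ordered set of size $h$, and let $x,y\in M$ be distinct. There is a profile of $O(\sqrt h)$ rankings of $M$, each with at most $9\sqrt h+2$ runs, in which $x$ has margin $2$ over $y$ and every other pair ties.
\end{lem}

\begin{proof}
Let $s<3\sqrt h$ be the least power of $3$ with $s^2\geq h$. Order the pairs $(i,j)\in\{1,\dots,s\}^2$ lexicographically, and identify $\{1,\dots,s\}$ with a vector space over $\mathbb F_3=\{0,1,2\}$. There are $3s$ affine maps $\phi$ from this space to $\mathbb F_3$. For $i\neq i'$, the pair $(\phi(i),\phi(i'))$ takes each of its nine values equally often.

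Form $8s$ rankings of the pairs by sorting lexicographically on the following keys:
\begin{itemize}
\item $(\phi(i),-j,i)$, once for each $\phi$;
\item $(\phi(j),-i,j)$, once for each $\phi$;
\item $(j,i)$, repeated $s$ times;
\item $(i,j)$, repeated $s$ times.
\end{itemize}
Each has at most $3s$ runs. Put $\alpha=\operatorname{sgn}(i'-i)$ and $\beta=\operatorname{sgn}(j'-j)$. The four families contribute the following amounts to the margin of $(i,j)$ over $(i',j')$:
$$
\begin{array}{c|rrrr}
\alpha\beta\neq0 & -s\beta & -s\alpha & s\beta & s\alpha\\
\alpha=0 & -3s\beta & s\beta & s\beta & s\beta\\
\beta=0 & s\alpha & -3s\alpha & s\alpha & s\alpha
\end{array}
$$
Thus all margins are $0$.

Restrict these rankings to an order-preserving copy of $M\setminus\{x,y\}$. Put $xy$ at the top of half of them and $yx$ at the bottom of the others. All margins are still $0$. Now change one occurrence of $yx$ to $xy$.
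\end{proof}

\subsection{The construction}

Call $b\neq a$ an \hl{opponent} of $a$ if $a$ does not beat $b$.

\begin{prop} \label{prop:build}
Let $r,t,D,\Lambda$ be positive integers, and put $A=\{0,\dots,2r\}$ and $\theta=D/t$. For each $a\in A$ let $\Sigma_a$ be a system with $\rho$ rows, total demand $T$, at least $r$ positive demands, and all column sizes divisible by $t$. Put $h=\rho+r+2$.

There is an election $E$ with $h+O(D\sqrt h+Dh/t)$ candidates, or with any larger number, whose candidates include $A$ and which has the following properties for every $a\in A$.
\begin{enumerate}[(i)]
\item Every candidate outside $A$ is beaten by someone with margin at least $2\Lambda$.
\item The opponents of $a$ are identified with the rows of $\Sigma_a$, and an opponent with demand $\delta_i$ has margin $2\delta_i$ over $a$.
\item For each column $S$ of $\Sigma_a$ there are $2T+2$ votes that begin with the members of $S$, then $\theta|S|+\kappa_S$ non-opponents of $a$, and then $a$. We say that these votes \hl{belong to $a$}.
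\item In a vote that does not belong to $a$, raising $a$ past $g\geq1$ opponents takes at least $(1+\theta)g+D$ swaps.
\end{enumerate}
The election can be written down in time polynomial in $T$, $\Lambda$, and the numbers of columns and candidates.
\end{prop}

\begin{proof}
Let $M=A\cup B\cup\{z\}$, where $|B|=\rho-r$, so that $|M|=h$. Order $M$ so that $0<\dots<2r$ come first. All other candidates will be called dummies. For $a\in A$ put
$$
O_a=\{a+1,\dots,a+r\}\cup B,
$$
with addition modulo $2r+1$. Identify $O_a$ with the rows of $\Sigma_a$ in such a way that $a+1,\dots,a+r$ have positive demands. For distinct $a,a'\in A$, exactly one of $a'\in O_a$ and $a\in O_{a'}$ holds.

Call a list \emph{safe} if no $a\in A$ in the list has a member of $O_a$ above it in the list. An increasing list contained in $\{0,\dots,r\}$ is safe, and so is one contained in $M\setminus\{0,\dots,r\}$. Hence a list with at most $c$ runs can be cut into at most $2c+h/t$ safe lists of length at most $t$. We call these \emph{segments}. A subset of $O_a$ is also safe when listed in the order $a+1,\dots,a+r$ followed by $B$.

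Write $[j]$ for a block of $j$ dummies. Dummies that are not displayed go at the bottom of the vote. For each $a$ and each column $S$ of $\Sigma_a$, take $2T+2$ votes of the form
$$
S\quad[\theta|S|+\kappa_S]\quad a\quad[2D]\quad\sigma_1\quad[2D]\quad\sigma_2\quad\cdots .
$$
Here $S$ is listed safely, and $\sigma_1,\sigma_2,\dots$ are the segments of the increasing list of the other members of $M$.

All margins within $M$ are now even. By adding profiles from Lemma~\ref{lem:packet}, we give each $i\in O_a$ the margin over $a$ required in (ii). In the same way we give each $a\in A$ margin $2\Lambda$ over $z$, and $z$ margin $2\Lambda$ over each member of $B$. We then add cancelling pairs of such profiles until the number $n$ of votes is at least $6\Lambda+6$. Each added ranking is cut into segments and becomes a vote
$$
\sigma_1\quad[2D]\quad\sigma_2\quad[2D]\quad\cdots .
$$

Each vote displays at most $w=O(D\sqrt h+Dh/t)$ dummies. Take three disjoint sets of $w$ dummies, and let successive votes draw their displayed dummies from these sets in rotation. Any further candidates are dummies that are never displayed. Each member of $M$ then beats each dummy with margin at least $n-2\lceil n/3\rceil\geq2\Lambda$. This proves (i). Each $a\in A$ beats $z$, the dummies, and every $a'$ with $a\in O_{a'}$. Its set of opponents is therefore $O_a$, and (ii) and (iii) follow.

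For (iv), note that in a vote not belonging to $a$, the candidate $a$ lies in one of the safe lists displayed. To reach an opponent, it must cross some number $u\geq1$ of the blocks $[2D]$. Each of these gives access to at most $t$ members of $M$. It may also cross a block $[\theta|S|+\kappa_S]$, which gives access to $|S|$ members. Since $2D=\theta t+D$, it passes at least $\theta g+uD$ dummies as well as the $g$ opponents.
\end{proof}

We record how to compute $f_a(k)$ in this election, for $d=d_K$ and $p<\infty$. A candidate outside $A$ must have at least $k\Lambda$ votes changed, so $f_c(k)\geq k\Lambda$ for $c\notin A$.

For $a\in A$, by Remark~\ref{r:raise} we need only consider raises that stop just above an opponent. A collection of raises makes $a$ the Condorcet winner of $kE$ if and only if each opponent $i$ is passed at least $k\delta_i+1$ times. Suppose that in such a collection the raise in vote $v$ takes $j_v$ swaps and passes $g_v$ opponents. Let $e=\sum_vg_v-(kT+\rho)\in\nats$ be the number of surplus passes, and put $\mu=(D+t)^p/t$. The cost is
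\begin{equation} \label{eq:cost}
\sum_vj_v^p=\mu(kT+\rho)+\mu e+\sum_v\bigl(j_v^p-\mu g_v\bigr).
\end{equation}

Call a raise \hl{full} if it takes $a$ to the top of a vote belonging to $a$. A successful collection of full raises with $e=0$ gives a solution of $\Sigma_a$ for $k$. Every solution arises in this way, because $x_S\leq kT+1$ and there are $k(2T+2)$ votes for each column.

\begin{cor} \label{cor:spectra}
In Proposition~\ref{prop:build}, suppose that all costs are $0$ and that some $\Sigma_a$ is solvable for every $k$. Take $D=1$ and $\Lambda=2(T+\rho)+1$. Then for every $k$,
$$
R_1(kE)=\{a\in A:\ k\text{ lies in the spectrum of }\Sigma_a\}.
$$
\end{cor}

\begin{proof}
Here $\mu=1+\theta\leq2$. The term $j_v-\mu g_v$ equals $\theta(|S|-g_v)$ in a vote belonging to $a$, and is positive in any other vote by (iv). So \eqref{eq:cost} gives $f_a(k)\geq\mu(kT+\rho)$, with equality exactly when $\Sigma_a$ has a solution for $k$. Equality holds for some $a$, and $\mu(kT+\rho)<k\Lambda$.
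\end{proof}

\section{Which winner sequences occur} \label{s:univ}

Spectra alone cannot produce every pattern. A system with infinite spectrum has solutions $x\leq x'$ for some $k<k'$, so its spectrum is closed under adding $k'-k$. This rules out $\{1,2,4,6,\dots\}$, for example. We use costs to allow the early terms to differ from the later ones.

\begin{prop} \label{prop:univ}
Let $1\leq p<\infty$, and let $(W_k)_{k\geq1}$ be a sequence of nonempty subsets of a finite set $A$. The following conditions are equivalent.
\begin{enumerate}[(i)]
\item There is an election $E$, whose candidates include $A$, such that $R_p(kE)=W_k$ for every $k\geq1$.
\item The sequence $(W_k)$ is eventually periodic.
\end{enumerate}
\end{prop}

\begin{proof}
The first condition implies the second by Corollary~\ref{cor:upper}. Suppose that the second holds. By enlarging and relabelling $A$, we may assume that $A=\{0,\dots,2r\}$ with $r\geq1$. Choose $N\geq 1$ such that $W_{k+N}=W_k$ for all $k>N$. For $a\in A$ and $i\geq1$ put
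$$
\kappa_a(i)=
\begin{cases}2&\text{if } i\leq N\\0&\text{if } i>N\end{cases}
\quad+\quad
\begin{cases}0&\text{if } a\in W_i\\1&\text{if } a\notin W_i.\end{cases}
$$
Consider the equations
$$
\sum_{i=1}^{2N}y_i=1,\qquad\sum_{i=1}^{2N}i\,y_i+Nz=k
$$
over $\nats$, where $y_i$ has cost $\kappa_a(i)$ and $z$ has cost $0$. A solution selects one $i\leq\min(k,2N)$ with $i\equiv k\pmod N$. If $k\leq N$, it must select $k$. If $k>N$, there are two choices. The larger is cheaper, and it satisfies $W_i=W_k$. In both cases the least cost is $\kappa_a(k)$.

Replace each term $i\,y_i$ by a sum of $i$ new unknowns of cost $0$, each constrained to equal $y_i$, and treat $Nz$ likewise. All unknowns are at most $k$, so Lemma~\ref{lem:normal} applies. Let $t$ be the number of rows of the resulting system, which does not depend on $a$. Lemma~\ref{lem:pad} gives systems $\Sigma_a$ that satisfy the hypotheses of Proposition~\ref{prop:build} and have all columns of size $t$. The value of $\Sigma_a$ at $k$ is $\kappa_a(k)$. In any solution, columns of positive cost are used at most once in total.

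Apply Proposition~\ref{prop:build} with $D\geq t^2$ large, and examine the terms in \eqref{eq:cost}. All the following estimates are independent of $k$.
\begin{itemize}
\item A full raise for a column of cost $\kappa$ contributes $\omega(\kappa):=(D+t+\kappa)^p-(D+t)^p$. The function $\omega$ is strictly increasing, with $\omega(0)=0$ and $\omega(3)=O(D^{p-1})$.
\item Any other raise in a vote belonging to $a$ has $j_v\geq D$ and $g_v\leq t-1$. It contributes at least $D^p-(1-1/t)(D+t)^p=(1/t-o(1))D^p$.
\item A raise in a vote not belonging to $a$ has $j_v\geq(1+\theta)g_v+D\geq D+t$. Hence $j_v^p\geq j_v(D+t)^{p-1}\geq\mu g_v+D^p$, and it contributes at least $D^p$.
\item A surplus pass contributes $\mu\geq D^p/t$.
\end{itemize}
Fix $D$ so large that the last three contributions all exceed $\omega(3)$. Since $\Sigma_a$ is solvable for every $k$, an optimal collection of raises must come from a solution. Therefore
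$$
f_a(k)=\mu(kT+\rho)+\omega(\kappa_a(k))\qquad\text{for all } a\in A\text{ and } k\geq1 .
$$
As $W_k$ is nonempty, the minimizers within $A$ are exactly the members of $W_k$. Taking $\Lambda>\mu(T+\rho)+\omega(3)$ excludes all other candidates.
\end{proof}

\begin{eg}
There is an election whose unique Dodgson winner is $a$ at every odd multiple and $b$ at every even multiple. More generally, the unique winner can cycle through any number of candidates. Thus passing to the limit of the winners, rather than the scores, does not define a rule.
\end{eg}

\begin{remark}
The restriction to $p<\infty$ is necessary. The distance $d_K^\infty(E,\cond_a)$ is the least $j$ such that raising $a$ by $j$ places in every vote, or to the top if that is nearer, makes $a$ the Condorcet winner. This is unchanged by replication, so every winner sequence of $R_\infty$ is constant; compare \cite{EFS2011}.
\end{remark}

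\section{Dependence on the number of candidates} \label{s:sharp}

From now on we consider only Dodgson's rule.

\begin{defn}
Let $P(m)$ and $\tau(m)$ be the largest period and the largest preperiod of a winner sequence of $R_1$ with $m$ candidates. Let $Q(m)$ be the least positive integer $Q$ such that $R_1(kQE)=R_1(QE)$ for all $k$ and all elections $E$ with $m$ candidates. In other words, $Q(m)$ is the least $Q$ for which the rule $E\mapsto R_1(QE)$ is homogeneous on these elections.
\end{defn}

Let $\chi(N)$ be the largest absolute value of an entry of the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$. Extending a construction of H\aa stad \cite{Hast1994}, Alon and V\~u \cite{AlVu1997} proved that
\begin{equation} \label{eq:av}
\chi(N)=N^{(1/2+o(1))N}.
\end{equation}
This supplies one large number. To obtain coprime periods we need to prescribe the numbers, which turns out to take only a few more rows.

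\begin{prop} \label{prop:semigroup}
Let $N\geq3$, and let $q,q'$ be positive integers less than $\chi(N)$. There is a system whose spectrum consists of the positive integers of the form $qx+q'x'$ with $x,x'\in\nats$. It has $N+O(\log N)$ rows and at least $N$ positive demands. Its total demand and number of columns are bounded by a polynomial in $N$.
\end{prop}

\begin{proof}
Let $G$ attain $\chi(N)$, and let $v$ be a column of $G^{-1}$ containing an entry of that absolute value. Then $Gv$ is a unit vector. Let $l$ be the least positive integer for which $w=lv$ is integral. The greatest common divisor of the entries of $w$ divides every entry of $Gw$, and hence divides $l$. By minimality of $l$ it equals $1$. Also $\|w\|_2\geq\chi(N)>1$.

Let $g_1,\dots,g_{N-1}$ be the rows of $G$ orthogonal to $w$, and let $\mathcal L$ be the lattice they generate. Every $u\in\ints^N$ has a unique expression
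\begin{equation} \label{eq:coords}
u=\frac{u\cdot w}{\|w\|_2^2}\,w+\sum_i\vartheta_i(u)\,g_i
\end{equation}
with real $\vartheta_i(u)$. Adding elements of $\mathcal L$ changes the $\vartheta_i(u)$ by arbitrary integers. We may therefore choose $\delta\in\ints^N$ with $\delta\cdot w=1$ and all $\vartheta_i(\delta)\in[1,2)$. Likewise choose $c\in q\delta+\mathcal L$ and $c'\in q'\delta+\mathcal L$ with all $\vartheta_i(c),\vartheta_i(c')\in[0,1)$.

For each of $\delta,c,c'$, the first term of \eqref{eq:coords} has norm less than $1$. Each coordinate is nonzero in some $g_i$, since otherwise $\pm w$ would be a unit vector. It follows that $1\leq\delta_j\leq2N$ and $0\leq c_j,c'_j<N$ for all $j$.

Consider the $N$ equations
\begin{equation} \label{eq:semi}
xc+x'c'+\sum_iz_ig_i=k\delta,\qquad x,x',z_i\in\nats .
\end{equation}
Taking the inner product with $w$ gives $qx+q'x'=k$. Conversely, suppose that $qx+q'x'=k$. Then $k\delta-xc-x'c'=x(q\delta-c)+x'(q'\delta-c')$ lies in $\mathcal L$, and its coordinates $\vartheta_i$ are at least $k-x-x'\geq0$. So \eqref{eq:semi} is solvable for exactly the required $k$.

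It remains to remove the large coefficients. Write $c=\sum_{i<L}2^ic^{(i)}$, where $L=\lceil\log_2N\rceil$ and $c^{(i)}\in\{0,1\}^N$. Replace $xc$ by $\sum_{i<L}x_ic^{(i)}$, and add the equations
$$
\hat x_i-x_i=0,\qquad x_{i+1}-x_i-\hat x_i=0\qquad(0\leq i<L-1).
$$
These force $x_i=2^ix_0$. Treat $x'c'$ in the same way. We have added $O(\log N)$ equations and unknowns, and the new unknowns are at most $Nk$ in every solution. Lemma~\ref{lem:normal} completes the proof.
\end{proof}

\begin{prop} \label{prop:sharp}
The number $Q(m)$ exists for every $m$. As $m\to\infty$,
$$
P(m)=m^{(1/4+o(1))m^2},\qquad\tau(m)=m^{(1+o(1))m},\qquad\log Q(m)=m^{(1/2+o(1))m}.
$$
The lower bounds hold even for elections with $m^{O(1)}$ voters.
\end{prop}

\begin{proof}
The upper bounds on $P(m)$ and $\tau(m)$ are in Corollary~\ref{cor:upper}. Let $F(x)$ be the least common multiple of the positive integers up to $x$; Chebyshev's estimate says that $\log F(x)=\Theta(x)$. The number $(K+1)F(2m^{m/2})$ exceeds every preperiod and is divisible by every period. This proves that $Q(m)$ exists, and gives the upper bound for it.

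For the lower bound on $P(m)$, let $r$ be large. By Bertrand's postulate there are distinct primes $n_1,\dots,n_{2r}$ strictly between $2^{-2r}\chi(r)$ and $\chi(r)$. Put $n_0=1$. For $0\leq a\leq2r$, apply Proposition~\ref{prop:semigroup} with $N=r$ and $q=q'=n_a$. By Lemma~\ref{lem:pad} with $t=\lceil\sqrt r\rceil$, we may give these systems a common number $r+O(\sqrt r)$ of rows and a common total demand polynomial in $r$. Corollary~\ref{cor:spectra} now gives an election with $2r+O(\sqrt r)$ candidates and polynomially many voters such that
$$
R_1(kE)=\{a:\ n_a\text{ divides }k\}.
$$
Its period is $\prod_an_a\geq(2^{-2r}\chi(r))^{2r}$, and the last quantity is $r^{(1+o(1))r^2}$ by \eqref{eq:av}. We may take $r=m/2-O(\sqrt m)$ and add dummies to reach exactly $m$ candidates.

For the other two bounds we use Corollary~\ref{cor:spectra} with $A=\{0,1,2\}$. Candidate $0$ receives a system from Proposition~\ref{prop:semigroup}, and the other two receive the trivial system. We pad all three with $t=\lceil\sqrt N\rceil$. The election has $N+O(\sqrt N)$ candidates, so we may take $N=m-O(\sqrt m)$. Candidates $1$ and $2$ always win, and $0$ wins $kE$ if and only if $k\in q\nats+q'\nats$.

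First take $q=\lceil\chi(N)\rceil-2$ and $q'=q+1$. By Sylvester's formula, the largest integer outside $q\nats+q'\nats$ is $q^2-q-1=m^{(1+o(1))m}$, and this is the preperiod.

Next take any $q=q'<\chi(N)$. Candidate $0$ wins $qQ(m)E$, and therefore wins $Q(m)E$. Thus $q$ divides $Q(m)$. Since $q$ was arbitrary, $Q(m)\geq F(\chi(N)-1)$, as required.
\end{proof}

\begin{remark}
Although $R_1(kE)$ need not converge as $k\to\infty$, the sequence $R_1(k!\,E)$ is eventually equal to $R_1(Q(m)E)$. So the winners do have a limit along divisibility, which is the natural order on the monoid of \cite{HaWi2016}. This limit is a homogeneous rule. By Proposition~\ref{prop:scores}(i), its winners are always among those of Fishburn's limiting rule.
\end{remark}

\section{Deciding homogeneity at an election} \label{s:complex}

The same construction shows that it is hard to tell whether a winner sequence is constant. Elections are given by listing all the votes.

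\begin{prop} \label{prop:complex}
The problem of deciding, given $E$, whether $R_1(kE)=R_1(E)$ for all $k$ is $\Pi_2^{\mathrm P}$-complete.
\end{prop}

\begin{proof}
By Corollary~\ref{cor:upper}, if the winners ever change, they do so for some $k$ with polynomially many binary digits. For Dodgson's rule the program \eqref{eq:ip} has $O(nm)$ variables. Given $k$, we can therefore find every $f_a(k)$ by binary search with an NP oracle. This proves membership.

For hardness we use the $\Pi_2^{\mathrm P}$-complete problem of deciding sentences $\forall u\,\exists y\,\Phi(u,y)$, where $\Phi$ is in conjunctive normal form with at most three literals per clause \cite{Stoc1976, Wrat1976}. Add one new universal variable to every clause. This preserves the truth value and makes $\Phi$ satisfiable for at least one $u$. Write $u=(u_0,\dots,u_{N-1})$.

Take one unknown for each literal, and require complementary literals to have sum $1$. For each clause, require that the sum of its distinct literals, minus a new unknown, equal $1$. Finally, impose
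$$
h_0=k,\qquad h'_{i+1}=h_{i+1},\qquad h_i=h_{i+1}+h'_{i+1}+u_i\qquad(0\leq i<N).
$$
These equations say that $u$ consists of the last $N$ binary digits of $k$. Hence the set $X$ of $k$ for which all the equations are solvable over $\nats$ is nonempty, and it contains every $k$ if and only if the sentence is true.

All unknowns are at most $3k$, so Lemma~\ref{lem:normal} gives a system with spectrum $X$. Give it to candidate $0$, give the trivial system to candidates $1$ and $2$, and pad with $t=1$. Corollary~\ref{cor:spectra} yields, in polynomial time, an election for which $R_1(kE)$ is $\{0,1,2\}$ when $k\in X$ and $\{1,2\}$ otherwise. Its winner sequence is constant if and only if the sentence is true.
\end{proof}

\section{Conclusions and future work} \label{s:conc}

When the Condorcet consensus is combined with a finite $\ell^p$-votewise distance, $p<\infty$, the winners of $E,2E,3E,\dots$ are eventually periodic. For the inversion metric and an unrestricted number of candidates, this is the only constraint on them. For Dodgson's rule with $m$ candidates, we have found the longest period and preperiod up to a factor $1+o(1)$ in the exponent.

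Corollary~\ref{cor:upper} also covers the voter replacement rule, which uses the discrete metric on rankings. We do not know whether the analogue of Proposition~\ref{prop:univ} holds for that rule or for Young's rule. Our construction uses dummies to make some changes of vote expensive, and those rules charge the same amount for every voter affected.

We have not tried to keep the examples small. It would be interesting to know the least number of candidates for which the Dodgson winners can fail to settle, and the values of $P(m)$ and $Q(m)$ for small $m$.

\begin{thebibliography}{99}

\bibitem{AlVu1997} N. Alon and V. H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79 (1997), 133--160.

\bibitem{BTT1989} J. Bartholdi III, C. A. Tovey and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Soc. Choice Welf.} 6 (1989), 157--165.

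\bibitem{Bran2009} F. Brandt. Some remarks on Dodgson's voting rule. \emph{Math. Log. Q.} 55 (2009), 460--463.

\bibitem{CKKP2014} I. Caragiannis, C. Kaklamanis, N. Karanikolas and A. D. Procaccia. Socially desirable approximations for Dodgson's voting rule. \emph{ACM Trans. Algorithms} 10 (2014), Article 6.

\bibitem{CGST1986} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Programming} 34 (1986), 251--264.

\bibitem{EFS2011} E. Elkind, P. Faliszewski and A. Slinko. Homogeneity and monotonicity of distance-rationalizable voting rules. In \emph{Proceedings of AAMAS 2011}.

\bibitem{EFS2015} E. Elkind, P. Faliszewski and A. Slinko. Distance rationalization of voting rules. \emph{Soc. Choice Welf.} 45 (2015), 345--377.

\bibitem{Fish1977} P. C. Fishburn. Condorcet social choice functions. \emph{SIAM J. Appl. Math.} 33 (1977), 469--489.

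\bibitem{Gomo1965} R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. \emph{Proc. Nat. Acad. Sci. U.S.A.} 53 (1965), 260--265.

\bibitem{HaWi2016} B. Hadjibeyli and M. C. Wilson. Distance rationalization of social rules. arXiv:1610.01902, 2016.

\bibitem{Hast1994} J. H\aa stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7 (1994), 484--492.

\bibitem{HHR1997} E. Hemaspaandra, L. A. Hemaspaandra and J. Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{J. ACM} 44 (1997), 806--825.

\bibitem{Hoa2020} L. T. Hoa. Asymptotic behavior of integer programming and the stability of the Castelnuovo--Mumford regularity. arXiv:2011.01067, 2020.

\bibitem{McCa2010} J. C. McCabe-Dansted. Dodgson's rule approximations and absurdity. arXiv:1008.1501, 2010.

\bibitem{McGa1953} D. C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21 (1953), 608--610.

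\bibitem{RSV2003} J. Rothe, H. Spakowski and J. Vogel. Exact complexity of the winner problem for Young elections. \emph{Theory Comput. Syst.} 36 (2003), 375--386.

\bibitem{Shen2015} B. Shen. Parametrizing an integer linear program by an integer. arXiv:1510.01343, 2015.

\bibitem{Stoc1976} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{Wrat1976} C. Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3 (1976), 23--33.

\end{thebibliography}

\end{document}
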